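\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bB}{\bs{B}}
\newcommand{\bC}{\bs{C}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bH}{\bs{H}}
\newcommand{\bK}{\bs{K}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bP}{\bs{P}}
\newcommand{\bY}{\bs{Y}}
\newcommand{\Id}{\bs{I}}
\newcommand{\bSigma}{\bs{\Sigma}}
\newcommand{\balpha}{\bs{\alpha}}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\bd}{\bs{d}}
\newcommand{\be}{\bs{e}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\rl}{\sqrt{\lambda}}
\newcommand{\tall}{\rule[-3.2ex]{0pt}{7.6ex}}
\DeclareMathOperator{\Tr}{Tr}

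\title{Rows and Columns: Bisecting Kaczmarz and Gauss-Seidel\\ Accelerates Ridge Regression Without Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge regression can be solved one random row at a time by randomized Kaczmarz (RK), or one random column at a time by randomized Gauss-Seidel (RGS). Hefny, Needell and Ramdas showed that the augmented projection method, which samples both, is slower than the better of the two. We ask whether the fault lies with mixing rows and columns, or only with the constants in that method. It lies with the constants. We project along the bisector of the Kaczmarz and Gauss-Seidel directions, which changes neither the storage nor the cost of a step. The mean squared error then obeys an \emph{exact} geometric law for every matrix and every starting point, and the number of passes over the data falls from the average condition number $\kappa$ to $O(\sqrt\kappa)$. For $n\times n$ matrices whose rows and columns have equal norms, the time constant is exactly $n(\sqrt\kappa+1)$. We prove that no choice of row and column constants improves on $n(\sqrt\kappa-4)$ in the worst case, and that methods of this form that use only rows or only columns can need order $n\kappa$, however they are tuned.
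\end{abstract}

\section{Introduction}

The randomized Kaczmarz (RK) method of Strohmer and Vershynin \cite{SV} and the randomized Gauss-Seidel (RGS) method of Leventhal and Lewis \cite{LL} are among the simplest linear solvers. A step reads one row or one column of an $m\times n$ matrix $\bX$, computes one residual, and corrects the current estimate in place. Hefny, Needell and Ramdas \cite{HNR} compared the two methods on the ridge regression problem
\[
\min_{\bbeta}\ \|\by-\bX\bbeta\|^2+\lambda\|\bbeta\|^2 ,
\]
and recommended columns when $m>n$ and rows when $m<n$. They also examined the augmented projection method of Ivanov and Zhdanov (IZ) \cite{IZ}, which samples both. From its natural starting points, either every row step or every column step of IZ does nothing.

IZ is only one way of mixing rows and columns. Each of its steps changes one entry of one vector and adds a multiple of the sampled row or column to a second vector. The two coefficients and the sampling probability are inherited from Kaczmarz's method, but any other values would cost the same. This suggests the question of the present paper. \emph{What are the best constants in the IZ iteration, and with those constants, can rows and columns together beat both RK and RGS?}

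\paragraph{Contribution}
We find constants for which mixing gives a quadratic speedup. The resulting \emph{randomized bisector method} (RB) satisfies
\[
\E\|\bz_t-\bz^\circ\|^2=\Big(1-\frac{2\rl}{\Gamma}\Big)^t\|\bz_0-\bz^\circ\|^2
\]
with equality, where $\bz$ is the pair of vectors stored by IZ and $\Gamma$ is essentially the sum of the row and column norms of $\bX$ (Theorem~\ref{thm:exact}). The rates of RK, RGS and IZ involve $\lambda$ and the \emph{squared} norms instead. A half-step version also exploits the smallest singular value of $\bX$, and covers $\lambda=0$ (Theorem~\ref{thm:sigma}). Two lower bounds complete the answer: the speedup needs both rows and columns (Claim~\ref{clm:one}), and our constants are asymptotically optimal, including the leading factor (Claim~\ref{clm:opt}).

Square-root rates are known for methods with momentum or other auxiliary vectors. For serial ridge regression, RB matches the iteration count of accelerated coordinate descent on balanced matrices, and does not lower it. What is new is that a plain projection method attains this rate. Having no momentum also lets RB improve two published bounds. It stays accelerated under delays as long as those tolerated by unaccelerated Kaczmarz (Claim~\ref{clm:delay}), and it solves strongly monotone linear complementarity problems at a cost given by the sum of the row norms (Claim~\ref{clm:prox}).

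\paragraph{Paper Outline}
Section~\ref{sec:algs} places RK, RGS and IZ in one family and reviews accelerated methods. Section~\ref{sec:rb} presents RB and analyzes it side by side with IZ. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:ext} treats delays and constraints. Section~\ref{sec:num} evaluates the rates on a test problem from \cite{HNR}.

\section{Randomized Algorithms for Ridge Regression}\label{sec:algs}

We first describe the family of algorithms over which we will optimize.

\paragraph{Notation}
All matrices are real. We write $\bX^i$ for row $i$ of $\bX$ and $\bX_{(j)}$ for column $j$, and call either one a \emph{line}. The coordinate vectors are $\be_{(k)}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The singular values of $\bX$ are $\sigma_1\le\dots\le\sigma_\ell$, where $\ell=\min(m,n)$. We set $\bK'=\bX\bX^\top+\lambda\Id$ and $\bSigma'=\bX^\top\bX+\lambda\Id$, with $\lambda>0$ except in Section~\ref{sec:sigma}. A superscript $\circ$ marks a solution and a superscript $+$ marks the next iterate. The symbol $\E_t$ denotes expectation over the current step given the past.

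We call $\bX$ \emph{balanced} if $m=n$ and all its lines have the same norm $s$. In that case we put $\kappa=1+s^2/\lambda$.

\subsection{RK, RGS and IZ as stationary line methods}

The ridge solution $\bbeta^\circ$ and the scaled residual $\balpha^\circ=(\by-\bX\bbeta^\circ)/\rl$ form the unique solution of
\begin{equation}\label{eq:aug}
\bA\bz=\bs f,\qquad
\bA=\begin{pmatrix}\rl\,\Id_m&\bX\\-\bX^\top&\rl\,\Id_n\end{pmatrix},\quad
\bz=\begin{pmatrix}\balpha\\ \bbeta\end{pmatrix},\quad
\bs f=\begin{pmatrix}\by\\ \bs 0\end{pmatrix}.
\end{equation}
This is the system of \cite{IZ} with its second block negated, a standard device \cite{BG} that has no effect on Kaczmarz's method. Each of its $N=m+n$ equations involves one line of $\bX$. Throughout, we write
\[
\bh=\bz-\bz^\circ,\qquad \rho_k=\bA^k\bz-f_k=\bA^k\bh,\qquad \nu_k=\|\bA^k\|.
\]
A \emph{stationary line method} draws $k$ with probability $p_k$, independently at each step, and sets
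\begin{equation}\label{eq:family}
\bz^+=\bz-\rho_k\big(u_k\be_{(k)}+v_k(\bA^k)^\top\big),
\end{equation}
where the real numbers $p_k,u_k,v_k$ do not depend on time or on $\by$. We say that it has \emph{time constant} $T>1$ if $\E\|\bh_t\|^2=O((1-1/T)^t)$.

IZ is the choice $u_k=0$, $v_k=\nu_k^{-2}$, $p_k\propto\nu_k^2$. By Claims 1 and 2 of \cite{HNR}, RK is the same rule restricted to rows and started at $\bz_0=\bs0$, and RGS is the same rule restricted to columns and started at $\bz_0=(\by/\rl,\bs 0)$. Theorem 1 of \cite{HNR} gives them the time constants
\begin{equation}\label{eq:old}
T_{\rm RK}=\frac{\|\bX\|_F^2+m\lambda}{\sigma_{\min}(\bK')},\qquad
T_{\rm RGS}=\frac{\|\bX\|_F^2+n\lambda}{\sigma_{\min}(\bSigma')}.
\end{equation}
Both equal $n\kappa$ for a singular balanced matrix. The family also contains the classical Gauss-Seidel step for \eqref{eq:aug}, which has $v_k=0$ and moves along $\be_{(k)}$.

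\subsection{Accelerated and primal-dual variants}

Momentum was introduced to randomized coordinate descent by Nesterov \cite{Nes}, and to RK in \cite{LS,LW}. With nonuniform sampling \cite{AQRY,NS}, the time constant on rows is about $\sum_i(K'_{ii}/\lambda)^{1/2}$, which is $n\sqrt\kappa$ for a balanced matrix. The primal-dual methods SPDC \cite{ZX} and PURE-CD \cite{ACW} reach the same order by extrapolating and maintaining $\bX^\top\balpha$ as a third vector. Block and sketching methods \cite{DNRY,DS} use more memory and obtain a better dependence on the spectrum. None of these has the form \eqref{eq:family}.

When each step multiplies by the whole matrix, stationary iterations on the primal-dual system are known to achieve square-root rates; see Ribeiro and Richt\'arik \cite{RR}. The closest relatives of RB are the projection-contraction methods of He \cite{He} and of Solodov and Tseng \cite{ST}, which move along $(\Id+\gamma\bA^\top)(\bA\bz-\bs f)$. When all $\nu_k$ are equal, the \emph{expected} step of RB has this form. Randomized Kaczmarz with general oblique projections was analyzed by Lorenz, Rose and Sch\"opfer \cite{LRS}. Our task is to choose the directions and probabilities so that the sampling noise costs nothing.

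\section{A Bisector Variant of the Augmented Projection Method}\label{sec:rb}

We define the method for any square matrix $\bA$ with nonzero rows and nonnegative diagonal. To satisfy equation $k$, Gauss-Seidel moves along the unit vector $\be_{(k)}$ and Kaczmarz moves along the unit vector $(\bA^k)^\top/\nu_k$. We move along their sum. Let
\begin{equation}\label{eq:dk}
\bd_k=\be_{(k)}+\frac{(\bA^k)^\top}{\nu_k},\qquad g_k=\bA^k\bd_k=A_{kk}+\nu_k,\qquad \Gamma=\sum_k g_k .
\end{equation}
The RB update is
\begin{equation}\label{eq:rb}
\bz^+=\bz-\frac{\rho_k}{g_k}\,\bd_k,\qquad\text{where}\quad \Pr(k)=\frac{g_k}{\Gamma}.
\end{equation}
After this step equation $k$ holds exactly, so RB is an oblique projection method. By \emph{half-step RB} we mean \eqref{eq:rb} with $\rho_k/g_k$ replaced by $\rho_k/(2g_k)$.

For the ridge system \eqref{eq:aug}, the two kinds of step read as follows.
\begin{center}
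\begin{tabular}{|l|l|}
\hline
Row $i$, with $\nu^2=\|\bX^i\|^2+\lambda$ & Column $j$, with $\nu^2=\|\bX_{(j)}\|^2+\lambda$ \\ \hline
\tall $\rho=\rl\,\alpha_i+\bX^i\bbeta-y_i$ & $\rho=\rl\,\beta_j-\bX_{(j)}^\top\balpha$\\
\tall $\alpha_i^+=\alpha_i-\dfrac{\rho}{\nu},\quad \bbeta^+=\bbeta-\dfrac{\rho\,(\bX^i)^\top}{\nu(\nu+\rl)}$ &
$\beta_j^+=\beta_j-\dfrac{\rho}{\nu},\quad \balpha^+=\balpha+\dfrac{\rho\,\bX_{(j)}}{\nu(\nu+\rl)}$\\ \hline
\end{tabular}
\end{center}
IZ has $\rl/\nu^2$ in place of $1/\nu$, and $1/\nu^2$ in place of $1/(\nu(\nu+\rl))$. For small $\lambda$, the main change is thus that a single entry moves $\nu/\rl$ times farther.

\subsection{Computation and Convergence}

RB stores only $\balpha$, $\bbeta$ and the line norms. A step costs one inner product and one vector update, both confined to the nonzero entries of the sampled line. There is no parameter to tune.

\begin{theorem}\label{thm:exact}
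For every $\bX$, $\by$, $\lambda>0$ and $\bz_0$, the RB iterates for \eqref{eq:aug} satisfy
\[
\E\|\bz_t-\bz^\circ\|^2=\Big(1-\frac{2\rl}{\Gamma}\Big)^t\,\|\bz_0-\bz^\circ\|^2,
\]
where
\[
\Gamma=\sum_{i=1}^m\sqrt{\|\bX^i\|^2+\lambda}+\sum_{j=1}^n\sqrt{\|\bX_{(j)}\|^2+\lambda}+(m+n)\rl .
\]
In particular, for a balanced matrix the time constant is $n(\sqrt\kappa+1)$.
\end{theorem}

The mean squared error therefore depends on $\bX$ only through the norms of its lines and the initial distance to the solution. A comparison with \eqref{eq:old} suggests a rule for ill-conditioned problems:
\begin{quote}
Sample rows and columns together, by norm rather than by squared norm, and project along the bisector.
\end{quote}

\begin{proof}
The table follows one step of IZ and one step of RB from the same error $\bh$.
\begin{center}
\begin{tabular}{|l|l|}
\hline
\tall IZ: $\E_t\|\bh^+\|^2$ & RB: $\E_t\|\bh^+\|^2$\\ \hline
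\tall $\displaystyle\stackrel{(i)}{=}\sum_k\frac{\nu_k^2}{\|\bA\|_F^2}\Big(\|\bh\|^2-\frac{\rho_k^2}{\nu_k^2}\Big)$ &
$\displaystyle\stackrel{(i')}{=}\sum_k\frac{g_k}{\Gamma}\Big(\|\bh\|^2-\frac{2\rho_kh_k}{g_k}\Big)$\\ \hline
\tall $\displaystyle=\|\bh\|^2-\frac{\|\bA\bh\|^2}{\|\bA\|_F^2}$ &
$\displaystyle=\|\bh\|^2-\frac{2\,\bh^\top\bA\bh}{\Gamma}$\\ \hline
\tall $\displaystyle\stackrel{(ii)}{\le}\Big(1-\frac{\sigma_{\min}^2(\bA)}{\|\bA\|_F^2}\Big)\|\bh\|^2$ &
$\displaystyle\stackrel{(ii')}{=}\Big(1-\frac{2\rl}{\Gamma}\Big)\|\bh\|^2$\\ \hline
\end{tabular}
\end{center}
The left column is the argument of \cite{SV}. The theorem follows by iterating the right column, in which $(i')$ and $(ii')$ need justification.

From \eqref{eq:dk} we have
\begin{equation}\label{eq:two}
\bd_k^\top\bh=h_k+\frac{\rho_k}{\nu_k},\qquad \|\bd_k\|^2=2+\frac{2A_{kk}}{\nu_k}=\frac{2g_k}{\nu_k}.
\end{equation}
If equation $k$ is drawn, then
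\[
\|\bh^+\|^2=\|\bh\|^2-\frac{2\rho_k}{g_k}\Big(h_k+\frac{\rho_k}{\nu_k}\Big)+\frac{\rho_k^2}{g_k^2}\cdot\frac{2g_k}{\nu_k}=\|\bh\|^2-\frac{2\rho_kh_k}{g_k},
\]
which gives $(i')$. Step $(ii')$ holds because $\bA-\rl\,\Id$ is skew-symmetric. For a balanced matrix, every $\nu_k$ equals $\sqrt{\lambda\kappa}$, so $\Gamma=2n\rl(\sqrt\kappa+1)$.
\end{proof}

The proof shows what each half of $\bd_k$ does. The Gauss-Seidel half makes progress $\bh^\top\bA\bh$, which is linear in $\bA$, whereas the progress of IZ is quadratic in $\bA$. The Kaczmarz half exactly cancels the second-order term created by the step.

A single step can increase the error. However, $(1-2\rl/\Gamma)^{-t}\|\bh_t\|^2$ is a nonnegative martingale. By the maximal inequality, with probability at least $1-\delta$ we have $\|\bh_t\|^2\le\delta^{-1}(1-2\rl/\Gamma)^t\|\bh_0\|^2$ for all $t$ simultaneously.

\subsection{Using the smallest singular value}\label{sec:sigma}

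The better of the two rates in \eqref{eq:old} involves $\sigma_1^2+\lambda$ rather than $\lambda$. RB can share this advantage if a lower bound on $\sigma_1$ is known. Allow $\lambda\ge0$, and choose $\omega>0$ with $\lambda\le\omega^2\le\sigma_1^2+\lambda$. Following Bj\"orck's scaling of the augmented system \cite{Bj}, replace the matrix in \eqref{eq:aug} by
\begin{equation}\label{eq:scaled}
\bA=\begin{pmatrix}a\Id_m&\bX\\-\bX^\top&b\Id_n\end{pmatrix},\qquad
(a,b)=\begin{cases}(\omega,\ \lambda/\omega)&\text{if } m\ge n,\\ (\lambda/\omega,\ \omega)&\text{if } m<n.\end{cases}
\end{equation}
Since $ab=\lambda$, the second block of the solution is $\bSigma'^{-1}\bX^\top\by$ in the first case and $\bX^\top\bK'^{-1}\by$ in the second. This is the ridge solution, or for $\lambda=0$ the least squares or minimum norm solution.

\begin{theorem}\label{thm:sigma}
Let $\Gamma$ be given by \eqref{eq:dk} for the matrix \eqref{eq:scaled}. From any $\bz_0$, half-step RB satisfies
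\[
\E\|\bz_t-\bz^\circ\|^2\le\frac97\Big(1-\frac{\omega}{23\,\Gamma}\Big)^t\|\bz_0-\bz^\circ\|^2 .
\]
\end{theorem}

Before the proof, we compare costs in passes over a dense matrix, counting a row as $1/m$ of a pass and a column as $1/n$. Define
\[
\kappa=\frac{\|\bX\|_F^2+\ell\lambda}{\ell\,\omega^2}\ \ge 1,
\]
which agrees with our earlier $\kappa$ when $\bX$ is balanced and $\omega^2=\lambda$. Each $g_k$ exceeds the norm of its line by at most $2\omega$. The average row norm and the average column norm are both at most $\|\bX\|_F/\sqrt\ell\le\omega\sqrt\kappa$. Hence $\Gamma/\omega$ steps use at most $2\sqrt\kappa+4$ passes in expectation.

For $\omega^2=\sigma_1^2+\lambda$, the time constant of the method recommended in \cite{HNR} amounts to exactly $\kappa$ passes. That of half-step RB amounts to $O(\sqrt\kappa)$ passes, for every shape of $\bX$. When $\lambda=0$ we obtain an accelerated counterpart of the randomized extended Kaczmarz method \cite{ZF}, with the same storage.

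\begin{proof}
The error recursion depends only on $\bA$. Exchanging the two blocks and replacing $\bX$ by $-\bX^\top$ reduces the case $m<n$ to the other one. We therefore assume $m\ge n$, so that $a=\omega\ge b$ and $\bSigma'\succeq\omega^2\Id$.

We add a small cross term to the squared error, as is done in hypocoercivity estimates \cite{DMS}. Let
\[
\bB=\omega\bX\bSigma'^{-1},\qquad \bC=\begin{pmatrix}\bs0&\bB\\ \bB^\top&\bs0\end{pmatrix},\qquad \bP=\Id+\tfrac18\bC,\qquad V=\bh^\top\bP\bh .
\]
The singular value decomposition of $\bX$ gives
\[
\|\bB\|\le1,\qquad \bs0\preceq\bX\bB^\top\preceq\omega\Id,\qquad (\omega-b)\Id\preceq\bX^\top\bB\preceq\omega\Id .
\]
In particular $\frac78\Id\preceq\bP\preceq\frac98\Id$. We need two estimates.

First, write $\bh=(\bx,\bw)$. Then $\bh^\top\bA\bh=\omega\|\bx\|^2+b\|\bw\|^2$, and
\begin{align*}
\bh^\top\bC\bA\bh&=\bw^\top\bB^\top\bX\bw-\bx^\top\bB\bX^\top\bx+(a+b)\,\bx^\top\bB\bw\\
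&\ge(\omega-b)\|\bw\|^2-\omega\|\bx\|^2-2\omega\|\bx\|\|\bw\| .
\end{align*}
Using $\frac14\|\bx\|\|\bw\|\le\frac12\|\bx\|^2+\frac1{32}\|\bw\|^2$, we get
\begin{equation}\label{eq:est1}
\bh^\top\bP\bA\bh\ge\omega\big(\tfrac78\|\bx\|^2+\tfrac18\|\bw\|^2-\tfrac14\|\bx\|\|\bw\|\big)\ge\tfrac3{32}\,\omega\|\bh\|^2 .
\end{equation}

Second, $\bA\bC$ has diagonal blocks $\bX\bB^\top$ and $-\bX^\top\bB$, and off-diagonal blocks $a\bB$ and $b\bB^\top$. So $\|\bA\bC\|\le2\omega$. For a row we have $\nu_k\ge\omega$, and for a column we have $\nu_k^2\ge b^2+\sigma_1^2\ge\lambda^2/\omega^2+\omega^2-\lambda\ge\frac34\omega^2$. Therefore
\begin{equation}\label{eq:est2}
Q:=\sum_k\frac{(\bA\bC\bh)_k^2}{\nu_k}\le\frac{8}{\sqrt3}\,\omega\|\bh\|^2\le5\omega\|\bh\|^2 .
\end{equation}

Now put $R=\sum_k\rho_k^2/\nu_k$. One half step gives
\[
\Gamma\,(\E_tV^+-V)=-\sum_k\rho_k\,\bd_k^\top\bP\bh+\sum_k\frac{\rho_k^2}{4g_k}\,\bd_k^\top\bP\bd_k .
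\]
By \eqref{eq:two}, the second sum is at most $\frac9{16}R$. By Cauchy--Schwarz, the first sum satisfies
\[
\sum_k\rho_k\,\bd_k^\top\bP\bh=\bh^\top\bP\bA\bh+R+\frac18\sum_k\frac{\rho_k(\bA\bC\bh)_k}{\nu_k}\ \ge\ \bh^\top\bP\bA\bh+R-\tfrac18\sqrt{RQ}.
\]
Since $\frac18\sqrt{RQ}\le\frac7{16}R+\frac1{112}Q$, the estimates \eqref{eq:est1} and \eqref{eq:est2} yield
\[
\Gamma\,(\E_tV^+-V)\le-\Big(\frac3{32}-\frac5{112}\Big)\omega\|\bh\|^2\le-\frac{11}{252}\,\omega V\le-\frac{\omega}{23}V .
\]
We iterate this bound and use $\frac78\Id\preceq\bP\preceq\frac98\Id$ to finish.
\end{proof}

\section{Suboptimal Stationary Algorithms for Ridge Regression}\label{sec:lower}

We return to the system \eqref{eq:aug}. One might suspect that retuning RK or RGS alone would give the same speedup, or that other constants would do better than the bisector. We rule out both possibilities.

\subsection{Rows alone or columns alone cannot be accelerated}

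In the next claim every line may have its own probability and coefficients, chosen with full knowledge of $\bX$ and $\lambda$.

\begin{claim}\label{clm:one}
Suppose that a stationary line method has time constant $T$ for every $\by$.
\begin{enumerate}
\item If it samples only rows and starts at $\bz_0=\bs0$, then $T\ge\frac14\sum_iK'_{ii}\,(\bK'^{-1})_{ii}$.
\item If it samples only columns and starts at $\bz_0=(\by/\rl,\bs0)$, and $\bX$ has rank $n$, then $T\ge\frac14\sum_j\Sigma'_{jj}\,(\bSigma'^{-1})_{jj}$.
\end{enumerate}
\end{claim}

\begin{proof}
Let $\bH$ be the block of $\bA$ in use, namely $(\rl\,\Id,\ \bX)$ or $(-\bX^\top,\ \rl\,\Id)$, and let $k$ index its rows. Let $W$ be its row space, and let $\bM=\bH\bH^\top$, which is $\bK'$ or $\bSigma'$. We have $\bz^\circ-\bz_0=\bH^\top\bK'^{-1}\by$ in the first case and $\bz^\circ-\bz_0=\bH^\top\bbeta^\circ/\rl$ in the second. In both cases this vector ranges over all of $W$ as $\by$ varies.

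The iterates stay in $\bz_0$ plus the span of the update directions, so this span contains $W$. There are at most $\dim W$ directions, so each of them lies in $W$ and has the form $\bH^\top\bs c$. Compare this with \eqref{eq:family} on the block of coordinates where $\bH$ equals $\rl\,\Id$. It follows that $\bs c$ is supported on the single index $k$. Hence the method acts on $W$ by $\bh^+=(\Id-\theta_k\bs\Pi_k)\bh$, where $\theta_k$ is real and $\bs\Pi_k$ is the orthogonal projector onto $(\bH^k)^\top$.

Second moments evolve under the map
\[
\mathcal T(\bY)=\sum_kp_k(\Id-\theta_k\bs\Pi_k)\bY(\Id-\theta_k\bs\Pi_k)
\]
on symmetric operators on $W$. This map is self-adjoint for the trace inner product, and its powers tend to zero. Thus its eigenvalues are less than $1$, and $\Tr\mathcal T(\Id)\le\Tr\Id$. This says that $\sum_kp_k\theta_k^2\le2\sum_kp_k\theta_k$. By Jensen's inequality, $\sum_kp_k\theta_k\le2$.

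The mean error is $(\Id-\bG)^t\bh_0$, where $\bG=\sum_kp_k\theta_k\bs\Pi_k$ is symmetric. Since $\|\E\bh_t\|^2\le\E\|\bh_t\|^2$, the eigenvalues of $\Id-\bG$ on $W$ are at most $\sqrt{1-1/T}\le1-1/(2T)$. So $\bh^\top\bG\bh\ge\|\bh\|^2/(2T)$ on $W$. For $\bh=\bH^\top\bM^{-1}\be_{(k)}$ this reads
\[
\frac{p_k\theta_k}{M_{kk}}\ge\frac{(\bM^{-1})_{kk}}{2T}.
\]
Multiplying by $M_{kk}$ and summing over $k$ proves the claim.
\end{proof}

For an invertible balanced matrix, both bounds equal $\frac\kappa4\sum_i\lambda/(\sigma_i^2+\lambda)$. If at least half of the singular values are at most $\rl$, we conclude that
\[
T\ge\frac{n\kappa}{16}\quad\text{with rows alone or columns alone},\qquad T=n(\sqrt\kappa+1)\quad\text{with both}.
\]
Such matrices exist with arbitrarily large $\kappa$. For example, take a direct sum of copies of a symmetric $2\times2$ circulant with eigenvalues $\rl$ and $\sigma\gg\rl$.

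\subsection{No other constants do appreciably better}

RK, RGS, IZ and RB choose $(p_k,u_k,v_k)$ according to the norm of the line and whether it is a row or a column. On a balanced matrix, any such rule uses one triple for all rows and one triple for all columns. We now allow these two triples to be arbitrary. This also covers the rescalings \eqref{eq:scaled}, which can be absorbed into the coefficients.

\begin{claim}\label{clm:opt}
For every $n\ge3$, $\lambda>0$ and $\kappa>1$, there is a balanced $n\times n$ matrix with the following property. If a stationary line method uses one triple $(p,u,v)$ for all rows and one for all columns, and has time constant $T$ from every starting point, then
\[
T\ge\frac{n\kappa}{\sqrt\kappa+4}\ge n(\sqrt\kappa-4).
\]
\end{claim}

\begin{proof}
Dividing \eqref{eq:aug} by $\rl$, we may assume that $\lambda=1$ and $\kappa=1+s^2$. Take
\[
\bX=s\,\Id_{n-2}\ \oplus\ \frac{s}{\sqrt2}\begin{pmatrix}1&1\\1&1\end{pmatrix}.
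\]
The diagonal part will limit the size of the coefficients, and the singular block will then force slow convergence. Let $(p_1,u_1,v_1)$ be the triple for rows and $(p_2,u_2,v_2)$ the triple for columns, so that $p_1+p_2=1/n$. Both probabilities are positive, since the update directions must span $\mathbb R^{2n}$.

\emph{The diagonal part.} Let $\bxi\in\mathbb R^2$ hold the residuals of the equations for row 1 and column 1. Only these two lines affect $\bxi$. By \eqref{eq:family}, for $l=1,2$ we have $\bxi^+=\bxi-\xi_l\,\bG_{(l)}/p_l$ with probability $p_l$, where
\[
\bG=\begin{pmatrix}C_1&U_2\\-U_1&C_2\end{pmatrix},\qquad C_l=p_l(u_l+\kappa v_l),\qquad U_l=p_l\,s\,u_l .
\]
The mean $(\Id-\bG)^t\bxi_0$ tends to zero, so the eigenvalues of $\bG$ have positive real part. Hence $D=C_1+C_2$ and $\Delta=\det\bG=C_1C_2+U_1U_2$ are positive. The second moments satisfy
\[
\E_t\big[\bxi^+(\bxi^+)^\top\big]=\bxi\bxi^\top-\bG\bxi\bxi^\top-\bxi\bxi^\top\bG^\top+\sum_l\frac{\xi_l^2}{p_l}\bG_{(l)}\bG_{(l)}^\top .
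\]
Let $\bY$ be the sum of $\E[\bxi_t\bxi_t^\top]$ over all $t\ge0$ and over the two starting values $\bxi_0=\be_{(1)},\be_{(2)}$. This sum is finite, and $x_l:=Y_{ll}/p_l$ is positive. Summing the last display gives
\[
\bG\bY+\bY\bG^\top=\bs Z,\qquad\text{where}\quad\bs Z:=\Id+\sum_lx_l\,\bG_{(l)}\bG_{(l)}^\top .
\]
The matrix $\bs J=D\Id-\bG$ satisfies $\bs J\bG=\Delta\Id$. Therefore $\bs J\bs Z\bs J^\top=\Delta(\bY\bs J^\top+\bs J\bY)=\Delta(2D\bY-\bs Z)$, and so
\[
2D\bY=\bs Z+\Delta^{-1}\bs J\bs Z\bs J^\top\succeq\sum_lx_l\big(\bG_{(l)}\bG_{(l)}^\top+\Delta\,\be_{(l)}\be_{(l)}^\top\big).
\]
The two diagonal entries of this inequality say that
\[
2Dp_1\ge C_1^2+\Delta+U_2^2\,\frac{x_2}{x_1},\qquad 2Dp_2\ge C_2^2+\Delta+U_1^2\,\frac{x_1}{x_2}.
\]
Adding them, we obtain
\[
\frac{2D}{n}\ \ge\ C_1^2+C_2^2+2\Delta+2|U_1U_2|\ =\ D^2+2U_1U_2+2|U_1U_2| .
\]
It follows that $D\le2/n$, that $C_l^2\le2D/n\le4/n^2$ for both $l$, and that $4U_1U_2\le2D/n-D^2\le1/n^2$. So $U_l\le1/(2n)$ for at least one $l$. For this $l$,
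\[
\gamma_l:=p_l(u_l+v_l)=\frac{C_l+sU_l}{\kappa}\le\frac{s+4}{2n\kappa}.
\]

\emph{The singular block.} Let $\phi$ be the error in $\alpha_{n-1}-\alpha_n$. The last two rows of $\bX$ are equal. Thus column steps do not change $\phi$, and the residuals of these two rows differ by exactly $\phi$. This gives $\E_t\phi^+=(1-\gamma_1)\phi$. In the same way, the mean error in $\beta_{n-1}-\beta_n$ is multiplied by $1-\gamma_2$ at each step. Hence $(1-\gamma_l)^2\le1-1/T$, and
\[
\frac1T\le2\gamma_l\le\frac{\sqrt\kappa+4}{n\kappa}.\qedhere
\]
\end{proof}

Together with Theorem~\ref{thm:exact}, this places the best worst-case time constant on balanced matrices between $n(\sqrt\kappa-4)$ and $n(\sqrt\kappa+1)$.

\section{The Bisector Method with Delays and Constraints}\label{sec:ext}

The proof of Theorem~\ref{thm:exact} used the structure of \eqref{eq:aug} only in step $(ii')$. In this section $\bA$ is any $N\times N$ matrix with $\bh^\top\bA\bh\ge\mu\|\bh\|^2$ for all $\bh$, where $\mu>0$. For ridge regression, $\mu=\rl$.

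\subsection{Stale residuals}

An RB step needs no iteration counter, so several processors can apply steps to a shared vector. We use the consistent-read model of \cite{ADG}. The residual in step $t$ is computed from an earlier iterate $\bz_{\pi(t)}$, where $\max(0,t-\tau)\le\pi(t)\le t$. The schedule $\pi$ is arbitrary but fixed in advance.

\begin{claim}\label{clm:delay}
Let $\Lambda=\|\sum_k\nu_k\bd_k\bd_k^\top\|$. If $1\le\tau\le\Gamma/(2\Lambda)$, then half-step RB with stale residuals satisfies
\[
\E\|\bh_t\|^2\le\Big(1-\frac{\mu}{2\Gamma}\Big)^t\|\bh_0\|^2 .
\]
For ridge regression with a balanced matrix, it suffices that $\tau\le\Tr(\bK')/(2\|\bK'\|)$.
\end{claim}

\begin{proof}
Let $\bs s_t=\bh_t-\bh_{t+1}$ be step $t$. Its conditional mean is $\bar{\bs s}_t=\frac1{2\Gamma}\sum_k(\bA^k\bh_{\pi(t)})\bd_k$. Put
\[
R_t=\E\sum_k\frac{(\bA^k\bh_{\pi(t)})^2}{\nu_k},\qquad \bar R_t=\frac1\tau\sum_{j=t-\tau}^{t-1}R_j,\qquad \bs S_t=\bh_{\pi(t)}-\bh_t=\sum_{j=\pi(t)}^{t-1}\bs s_j ,
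\]
with $R_j=0$ for $j<0$. By \eqref{eq:two} and the definition of $\Lambda$,
\[
\E\|\bs s_t\|^2=\frac{R_t}{2\Gamma},\qquad \E\|\bar{\bs s}_t\|^2\le\frac{\Lambda R_t}{4\Gamma^2}\le\frac{R_t}{8\tau\Gamma}.
\]
Expanding $\|\bh_t-\bs s_t\|^2$ and using \eqref{eq:two} again,
\[
\E\|\bh_{t+1}\|^2\le\E\|\bh_t\|^2-\frac\mu\Gamma\E\|\bh_{\pi(t)}\|^2-\frac{R_t}{2\Gamma}+2\,\E[\bs S_t^\top\bar{\bs s}_t].
\]
The vector $\bar{\bs s}_t$ is determined before step $\pi(t)$ is drawn. So in the last term each $\bs s_j$ may be replaced by $\bar{\bs s}_j$, and that term is at most $(\bar R_t+R_t)/(8\Gamma)$.

The differences $\bs s_j-\bar{\bs s}_j$ are uncorrelated, so
\[
\E\|\bs S_t\|^2\le2\sum_j\E\|\bs s_j\|^2+2\tau\sum_j\E\|\bar{\bs s}_j\|^2\le\frac{5\tau\bar R_t}{4\Gamma}.
\]
Also $\|\bh_{\pi(t)}\|^2\ge\frac12\|\bh_t\|^2-\|\bs S_t\|^2$. Since $\Lambda\ge2g_k\ge4\mu$, we have $\mu\tau/\Gamma\le1/8$. With $r=\mu/(2\Gamma)$, these bounds combine to give
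\[
\E\|\bh_{t+1}\|^2\le(1-r)\,\E\|\bh_t\|^2+\frac{9\bar R_t-12R_t}{32\,\Gamma}.
\]
When we unroll this recursion, the total coefficient of each $R_j$ is at most a positive multiple of $9(1-r)^{-\tau}-12$. This is negative, because $(1-r)^\tau\ge1-r\tau\ge15/16$. The first statement follows.

In the balanced case, let $\nu$ be the common value of $\nu_k$, and let $L=\|\bK'\|\ge\nu^2$. Then
\[
\nu\Lambda=\|\nu\Id+\bA\|^2=\nu^2+2\nu\rl+L\le2L(\nu+\rl)/\nu .
\]
As $\Gamma=2n(\nu+\rl)$, we get $\Gamma/(2\Lambda)\ge n\nu^2/(2L)=\Tr(\bK')/(2\|\bK'\|)$.
\end{proof}

This tolerance is at least half the stable rank $\|\bX\|_F^2/\|\bX\|^2$, however small $\lambda$ is. It has the same order as the tolerance of \emph{unaccelerated} asynchronous Kaczmarz \cite{LWS}. The accelerated method A2BCD \cite[Theorem 1]{HFY}, applied to $\bK'$ with strong convexity constant $\lambda$, requires a delay that is smaller by a factor of order $\sqrt n\,\kappa^{1/4}$. That analysis does allow inconsistent reads, which ours does not.

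\subsection{Separable constraints and penalties}

Let $\varphi_1,\dots,\varphi_N$ be closed proper convex functions on $\mathbb R$. By strong monotonicity there is a unique $\bz^\circ$ with $f_k-\bA^k\bz^\circ\in\partial\varphi_k(z_k^\circ)$ for all $k$. With the matrix \eqref{eq:aug}, this problem includes the elastic net and nonnegative ridge regression. With a general $\bA$, it includes strongly monotone linear complementarity problems. We draw $k$ as before and set
\[
\delta=z_k-\operatorname{prox}_{\varphi_k/\nu_k}\Big(z_k-\frac{\bA^k\bz-f_k}{\nu_k}\Big),\qquad \bz^+=\bz-\frac{\nu_k\delta}{g_k}\,\bd_k .
\]
When $\varphi_k=0$ this is \eqref{eq:rb}.

\begin{claim}\label{clm:prox}
These iterates satisfy $\E\|\bh_t\|^2\le(1-2\mu/\Gamma)^t\|\bh_0\|^2$.
\end{claim}

\begin{proof}
By the definition of the proximal map, $\nu_k\delta+f_k-\bA^k\bz\in\partial\varphi_k(z_k-\delta)$. Monotonicity of $\partial\varphi_k$ gives $(\nu_k\delta-\bA^k\bh)(h_k-\delta)\ge0$, which rearranges to $\nu_k\delta\,\bd_k^\top\bh-\nu_k\delta^2\ge h_k\bA^k\bh$. Since $\|\bd_k\|^2=2g_k/\nu_k$,
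\[
\|\bh^+\|^2=\|\bh\|^2-\frac2{g_k}\big(\nu_k\delta\,\bd_k^\top\bh-\nu_k\delta^2\big)\le\|\bh\|^2-\frac{2h_k\bA^k\bh}{g_k}.
\]
Averaging with the weights $g_k/\Gamma$ and iterating completes the proof.
\end{proof}

The time constant is at most $\sum_k\nu_k/\mu$. For a general nonsymmetric $\bA$, the best published bounds we know in terms of row norms are of order $(\sum_k\sqrt{\nu_k})^2/\mu$ for the coordinate method of \cite{Dia}, and $\sqrt N\|\bA\|_F/\mu$ for variance-reduced extragradient \cite{AM}. Ours is never larger than either. It improves on the first by a factor of $N$ when the row norms are equal, and on the second by a factor of up to $\sqrt N$ when they are uneven. Both of those methods also handle nonlinear operators.

\section{Numerical Illustration}\label{sec:num}

Because Theorem~\ref{thm:exact} is an identity, the expected behavior of RB can be computed directly. The figures below are evaluations of formulas, and we report no simulations. We take the square test problem of \cite{HNR} with $n=1000$ and singular values decreasing geometrically from $1$ to $10^{-3}$, so that $\|\bX\|_F^2\approx72.8$. By Cauchy--Schwarz, whatever the singular vectors are, RB has time constant at most $n+\sqrt{n(\|\bX\|_F^2+n\lambda)/\lambda}$.

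\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Time constant & $\lambda=10^{-1}$ & $\lambda=10^{-2}$ & $\lambda=10^{-3}$ & $\lambda=10^{-6}$\\ \hline
RK or RGS & $1.7\times10^3$ & $8.3\times10^3$ & $7.4\times10^4$ & $3.6\times10^7$\\
IZ & $3.5\times10^3$ & $1.7\times10^4$ & $1.5\times10^5$ & $7.3\times10^7$\\
RB & $2.3\times10^3$ & $3.9\times10^3$ & $9.6\times10^3$ & $2.7\times10^5$\\ \hline
\end{tabular}
\end{center}

The first three values of $\lambda$ are those used in \cite{HNR}. The entries for RK, RGS and IZ are upper bounds. They are within a factor of two of the worst case over $\by$, because the slowest component of the mean error contracts by exactly $1-1/T$ per step. With strong regularization the one-sided methods keep a small advantage. As $\lambda$ decreases RB overtakes them, and its lead grows like $\sqrt\kappa$.

\section{Conclusion}

Sampling both rows and columns is wasteful in the augmented projection method, but the waste comes from its orthogonal projections. Projecting along the bisector of the Kaczmarz and Gauss-Seidel directions gives an exact accelerated rate with the same storage and the same work per step. Among stationary line methods, this rate is out of reach for rows alone or columns alone, and on balanced matrices no other row and column constants improve its leading term. We do not know the optimal constants for strongly rectangular matrices, where RB pays for both the row norms and the column norms, while momentum methods pay for only one of the two.

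\end{document}
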